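# Delete a Few Rows: A Short Proof That Random State Space Models Have Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model (SSM) with $n$ states may use very few of them. Yu, Mahoney, and Erichson made this precise by proving that the Hankel operator of a random diagonal system has numerical rank $\mathcal O(n^{1/(1+\alpha)}\ln n)$, where $\alpha$ measures how rarely a pole lies near the unit circle. We give a short, elementary proof of their theorem. After a few rows of the Hankel matrix are deleted, its numerical rank is bounded by a sum of independent random variables in $[0,1]$, and Markov's inequality finishes the argument. The proof needs no rational approximation theory, gives explicit constants, and removes the factor $\ln n$. We also prove their companion theorem, that random Markov parameters give a numerical rank proportional to $n$, without using any result on random matrices.

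## 1 Introduction

State-space models process long sequences with linear, time-invariant (LTI) systems. In discrete time, such a system $\Gamma=(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ turns scalar inputs $u_k$ into scalar outputs $y_k$ through a state $\mathbf x_k\in\mathbb C^n$:
$$
\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf Bu_k,\qquad y_k=\mathbf C\mathbf x_k+\mathbf Du_k .
$$
In the S4D model [8], the matrix $\mathbf A$ is diagonal, so the system is a sum of $n$ scalar modes.

However, adding modes need not add much expressiveness. Yu, Mahoney, and Erichson [15, Theorem 1] proved that a random diagonal system has few significant Hankel singular values. This result motivates their parameterization HOPE, and it is the theorem whose proof we simplify. We also treat its counterpart [15, Theorem 3], which says that a random HOPE system has many significant singular values.

**Related Work.** The only earlier proof of the low-rank theorem that we know is the one in [15]. It splits the transfer function according to the moduli of the poles, truncates a Laurent series, and returns to singular values through the Adamyan–Arov–Krein (AAK) theory. We keep its idea of balancing a truncation length against the number of slowly decaying modes. Our counting lemma follows from an inequality of Rotfel'd [13], and we include a direct proof. Liu et al. [10] recently proved a related collapse result for the Gram matrix of the modes, with poles confined to a disk of radius less than one.

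The high-rank theorem is deduced in [15] from a norm estimate of Nekrutkin [12] and the limiting spectral law of Bryc, Dembo, and Jiang [6]. Related norm estimates appear in [1, 11], and other moment-based treatments of the limiting laws appear in [2, 4]. Our norm estimate follows the method of Salem and Zygmund [14], with a self-normalized exponential moment of the kind used in [3, 7]. For the lower bound, we test a Hankel matrix against Fourier vectors. Iosevich [9, Lemma 4.5] uses such a test to bound its nuclear norm.

**Contributions.**

1. We prove the low-rank theorem from one counting inequality and two elementary probability estimates (Theorem 1).
2. The same proof gives a stronger bound, with no factor $\ln n$ and a better dependence on the tolerance and the failure probability.
3. We prove the high-rank theorem using only textbook linear algebra and scalar probability (Theorem 2).

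## 2 Preliminaries

Suppose the eigenvalues of $\mathbf A$ lie in the open unit disk. The Hankel operator of $\Gamma$ is the finite-rank operator on $\ell^2$ with entries $\mathbf H_{i,k}=\mathbf C\mathbf A^{i+k}\mathbf B$ for $i,k\ge0$.

For a finite-rank operator $\mathbf R$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we write $\|\mathbf R\|=\sigma_1$ for the operator norm, $\|\mathbf R\|_*=\sum_j\sigma_j$ for the nuclear norm, and $\|\mathbf R\|_F$ for the Frobenius norm. We set
$$
N(\mathbf R,\tau)=\#\{j:\sigma_j>\tau\},\qquad \operatorname{rank}_\epsilon(\mathbf R)=N(\mathbf R,\epsilon\|\mathbf R\|).
$$
Passing to a submatrix cannot increase $N$. We also use Weyl's inequality in the form
$$
N(\mathbf P+\mathbf Q,\tau)\le\operatorname{rank}\mathbf P+N(\mathbf Q,\tau). \tag{1}
$$
In particular, deleting $K$ rows lowers $N$ by at most $K$.

## 3 Count the Survivors: The Rank of a Random Diagonal System

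Let $\mathbf A=\operatorname{diag}(a_1,\dots,a_n)$, and let $w_j=b_jc_j$ be the residue at the pole $a_j$, where $b_j$ and $c_j$ are the entries of $\mathbf B$ and $\mathbf C$. Then
$$
\mathbf H=\sum_{j=1}^n w_j\mathbf T_j,\qquad \mathbf T_j=\big(a_j^{\,i+k}\big)_{i,k\ge0},
$$
where $0^0=1$. Each $\mathbf T_j$ is bounded and has rank one. Our proof starts from a question:

> *How much of each mode is left when the first $K$ rows of $\mathbf H$ are deleted?*

Since $a_j^{K+i+k}=a_j^Ka_j^{i+k}$, the remaining matrix is exactly
$$
\sum_{j=1}^n a_j^K\,w_j\mathbf T_j . \tag{2}
$$
Thus, at a cost of $K$ in the rank, we may damp every mode by the factor $a_j^K$.

### 3.1 Few Modes Survive the Deletion

We use the random model of [15]. The residues $w_j$ are i.i.d. $\mathcal N(0,1)$. Independently of them, the poles are i.i.d. in the open unit disk, with $\mathbb P(|a_j|>1-\rho)=\mathcal O(\rho^\alpha)$ as $\rho\to0^+$. Since probabilities are at most one, this tail condition says that for some $M\ge1$,
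$$
\mathbb P(|a_j|>1-\rho)\le M\rho^\alpha\qquad\text{for all }\rho>0. \tag{3}
$$

**Theorem 1.** Let $0<\alpha\le1$, $0<\epsilon<1$, and $0<\delta\le1$. Put
$$
L=\ln\frac{2e}{\epsilon\delta},\qquad r=(MnL^\alpha)^{1/(1+\alpha)} .
$$
Then, with probability at least $1-\delta$,
$$
\operatorname{rank}_\epsilon(\mathbf H)\le\tfrac52\,r+\log_2(4/\delta).
$$

The proof is in Appendix A. For $\epsilon\ge1$ there is nothing to prove, as no singular value exceeds $\epsilon\|\mathbf H\|$. For poles uniform on the disk, we may take $\alpha=1$ and $M=2$, which gives $r=\sqrt{2nL}$.

### 3.2 The Original Bound Follows

For $n\ge2$, let $\Lambda=\ln(\delta^{-3/2}\epsilon^{-1}n)$. The bound in [15, Theorem 1] is $\mathcal O(\Lambda n^\beta)$ with probability at least $1-\delta$, where
$$
\beta\le\frac1{1+\alpha}+\frac{\ln\big(2+\sqrt{\ln(1/\delta)/2}\big)}{\ln n}.
$$
Since $\Lambda\ge\ln(2/(\epsilon\delta))\ge\ln2$, we have $L\le\frac52\Lambda$ and $\log_2(4/\delta)\le3\Lambda$. Also, $r\le n^{1/(1+\alpha)}\max(M,L)$. Hence, Theorem 1 gives
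$$
\operatorname{rank}_\epsilon(\mathbf H)\le10\,\max\big(\Lambda,\tfrac25M\big)\,n^{1/(1+\alpha)} .
$$
This is the required bound, already with $\beta=1/(1+\alpha)$. The constant is $10$ when $M=1$, which is the normalization used in the proof in [15]. For any other $M$, it is at most $10M$, and it is again $10$ once $n\ge e^M$.

## 4 Random Markov Parameters: A High Rank Without a Limiting Law

HOPE takes the entries $h_0,\dots,h_{n-1}$ of the Hankel matrix, called the Markov parameters, as its trainable quantities. Its Hankel matrix is
$$
\mathbf H_n=\big(\mathbf 1_{\{i+k<n\}}\,h_{i+k}\big)_{0\le i,k<n}.
$$
The next statement is [15, Theorem 3], with complex entries allowed.

**Theorem 2.** Let $h_0,h_1,\dots$ be i.i.d. real or complex random variables with $\mathbb Eh_0=0$, $\mathbb E|h_0|^2=1$, and $\mu=\mathbb E|h_0|^3<\infty$. Almost surely, for every $\epsilon>0$,
$$
\liminf_{n\to\infty}\frac1n\operatorname{rank}_{\epsilon/\sqrt{\ln n}}(\mathbf H_n)>0 .
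$$

The proof is in Appendix B. In Fourier bases, the diagonal entries of a random Hankel matrix are weighted sums of the $h_k$. The central limit theorem makes many of them large, and this forces many singular values to be large.

## 5 Comparisons and Discussions

**Simplification I: No Transfer Function.** The identity (2) replaces the splitting of the transfer function, its Laurent expansion, the estimate of the tail of that series, and the AAK theorem.

**Simplification II: No Estimate of a Remainder.** In [15], all the rapidly decaying modes together must fall below the threshold. This takes a chi-square tail bound, in addition to Hoeffding's inequality for the number of other modes. We instead charge each mode a number in $[0,1]$, so one i.i.d. sum handles the poles and the residues together. The single integer $K$ replaces three auxiliary exponents.

**Simplification III: The Scale Cancels.** We compare $\|\mathbf H\|$ with $\max_j\|\mathbf T_j\|$. This quantity cancels from the relative singular values, so we never compute it. Together with Simplification II, this removes the factor $\ln n$.

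Our proof of Theorem 2 takes more space than the deduction in [15]. Its gain is that it also replaces the two random matrix theorems on which that deduction rests.

## 6 Conclusion

Deleting rows of a Hankel matrix damps each mode geometrically. This reduces the low-rank theorem of [15] to estimating the mean of one bounded random variable, and it sharpens the bound to $\mathcal O(n^{1/(1+\alpha)})$ for fixed $\epsilon$ and $\delta$. The high-rank theorem also reduces to scalar probability.

## Appendix

Appendix A proves the low-rank theorem, and Appendix B proves the high-rank theorem. They can be read independently.

## A Proof of Theorem 1

**Lemma 1.** If $\mathbf R_1,\dots,\mathbf R_n$ have rank at most one and $\tau>0$, then
$$
N\Big(\sum_j\mathbf R_j,\tau\Big)\le\sum_j\min\big(1,\|\mathbf R_j\|/\tau\big).
$$

*Proof.* By (1), each term of norm at least $\tau$ can be removed at a cost of one. The sum $\mathbf Q$ of the other terms satisfies $\tau N(\mathbf Q,\tau)\le\|\mathbf Q\|_*\le\sum_{\|\mathbf R_j\|<\tau}\|\mathbf R_j\|$. ∎

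*Proof of Theorem 1.* Put $t=\max_j\|\mathbf T_j\|$, $\lambda=2/(\epsilon\delta)$, and $K=\lceil r\rceil$.

**Step 1: The largest mode is rarely cancelled.** Condition on the poles, choose $j$ with $\|\mathbf T_j\|=t$, and condition on every residue except $w_j$. By the triangle inequality, any two values of $w_j$ that give $\|\mathbf H\|<\delta t/2$ differ by less than $\delta$. The Gaussian density is less than $1/2$. Hence, $\|\mathbf H\|\ge\delta t/2$ with probability at least $1-\delta/2$.

**Step 2: Delete $K$ rows.** On this event, $\epsilon\|\mathbf H\|\ge t/\lambda$. By (1), (2), and Lemma 1,
$$
\operatorname{rank}_\epsilon(\mathbf H)\le K+N\Big(\sum_ja_j^Kw_j\mathbf T_j,\ \frac t\lambda\Big)\le K+\sum_{j=1}^nX_j,
\qquad X_j=\min\big(1,\lambda|w_j||a_j|^K\big).
$$

**Step 3: Average.** Under the original, unconditioned law, the $X_j$ are i.i.d. in $[0,1]$. Concavity and $\mathbb E|w_j|\le1$ give $\mathbb EX_j\le\mathbb E\min(1,\lambda|a_j|^K)$. Using $e^{-x}\ge1-x$ in (3), and then Jensen's inequality, we obtain
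$$
\mathbb EX_j\le\int_0^1\mathbb P\big(|a_j|>(u/\lambda)^{1/K}\big)\,du
\le M\int_0^1\Big(\frac{\ln(\lambda/u)}K\Big)^{\alpha}du
\le M\Big(\frac LK\Big)^\alpha\le\frac rn .
$$
Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E\,2^{\sum_jX_j}\le(1+r/n)^n\le e^r$. By Markov's inequality, $\sum_jX_j\le r/\ln2+\log_2(2/\delta)$ with probability at least $1-\delta/2$.

The events of Steps 1 and 3 hold together with probability at least $1-\delta$, and then
$$
\operatorname{rank}_\epsilon(\mathbf H)\le r+1+\frac r{\ln2}+\log_2\frac2\delta\le\frac52\,r+\log_2\frac4\delta . \qquad ∎
$$

## B Proof of Theorem 2

We first bound the largest singular value, and then count the singular values above any fixed multiple of $\sqrt n$. Besides the strong law of large numbers and the Borel–Cantelli lemma, we use two textbook inequalities. Write $x_+=\max(x,0)$.

- **Berry–Esseen.** Let $S=\sum_kY_k$ be a sum of independent, centered real variables, with variance $v>0$. The distribution function of $S/\sqrt v$ differs from the standard normal one, $\Phi$, by at most $Cv^{-3/2}\sum_k\mathbb E|Y_k|^3$, where $C$ is absolute.
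- **Efron–Stein** [5, Theorem 3.1]. Let $\mathbf h$ have independent coordinates, and let $\mathbf h^{(k)}$ be $\mathbf h$ with $h_k$ replaced by an independent copy $h_k'$. If $f(\mathbf h)$ is real and square integrable, then $\operatorname{Var}f(\mathbf h)\le\mathbb E\sum_k\big(f(\mathbf h)-f(\mathbf h^{(k)})\big)_+^2$.

**Lemma 2.** Almost surely, $\|\mathbf H_n\|\le6\sqrt{n\ln n}$ for all large $n$.

*Proof.* Pad $(h_0,\dots,h_{n-1})$ with $n$ zeros to get a vector $\mathbf g$. Then $\mathbf H_n$ is a submatrix of $(g_{(i+k)\bmod 2n})_{0\le i,k<2n}$, which is a circulant matrix with permuted columns. Therefore,
$$
\|\mathbf H_n\|\le\max_{\zeta^{2n}=1}\Big|\sum_{k<n}\zeta^kh_k\Big|\le\sqrt2\max_{\zeta^{2n}=1,\ \theta^4=1}\ \sum_{k<n}\operatorname{Re}(\theta\zeta^kh_k).
$$
Fix $\zeta$ and $\theta$, and put $Y_k=\operatorname{Re}(\theta\zeta^kh_k)$ and $s=\sqrt{(\ln n)/n}$. For every real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $x-x^2/2\le\ln(1+x)$ for $x\ge0$, and $e^x\le1+x+x^2/2$ for $x\le0$. Hence,
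$$
\mathbb E\exp\Big(\sum_{k<n}\big(sY_k-s^2Y_k^2/2\big)\Big)\le(1+s^2/2)^n\le\sqrt n .
$$
By Markov's inequality, outside an event of probability at most $n^{-3}$,
$$
\sum_{k<n}Y_k\le\Big(\frac72+\frac1{2n}\sum_{k<n}|h_k|^2\Big)\sqrt{n\ln n}.
$$
There are $8n$ pairs $(\zeta,\theta)$. By Borel–Cantelli, almost surely this bound holds for all of them once $n$ is large. The factor in parentheses tends to $4$ by the strong law, and $4\sqrt2<6$. ∎

**Lemma 3.** Let $\mathbf G_m=(h_{i+k})_{0\le i,k<m}$. Fix $q>0$, and put $p=1-\Phi(\sqrt3\,(q+1))>0$. Almost surely, $N(\mathbf G_m,q\sqrt m)\ge p^2m/12$ whenever $m$ is a sufficiently large power of two.

*Proof.* Let $\omega=e^{2\pi\mathrm i/m}$ and $\mathbf v_l=m^{-1/2}(\omega^{lk})_{0\le k<m}$ for $0\le l<m$. These vectors form an orthonormal basis, and so do their conjugates. For any $m\times m$ matrix $\mathbf R$, the singular value decomposition and the Cauchy–Schwarz inequality give
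$$
\sum_l|\mathbf v_l^\top\mathbf R\mathbf v_l|\le\|\mathbf R\|_*\le\sqrt{\operatorname{rank}\mathbf R}\;\|\mathbf R\|_F. \tag{4}
$$
Write $\mathbf h=(h_0,\dots,h_{2m-2})$, so that $\|\mathbf G_m\|_F\le\sqrt m\,\|\mathbf h\|_2$. With $\gamma_k=1-|k-m+1|/m$, define
$$
d_l=\mathbf v_l^\top\mathbf G_m\mathbf v_l=\sum_{k=0}^{2m-2}\gamma_k\omega^{lk}h_k,
\qquad f(\mathbf h)=\frac1m\sum_l\big(|d_l|-q\sqrt m\big)_+ .
$$
The function $f$ is convex. Applying (4) to the difference of two Hankel matrices shows that it is $1$-Lipschitz.

Let $\mathbf R$ be the part of the singular value decomposition of $\mathbf G_m$ with singular values above $q\sqrt m$. Then $|d_l|\le q\sqrt m+|\mathbf v_l^\top\mathbf R\mathbf v_l|$, so (4) yields
$$
f(\mathbf h)\le\sqrt{N(\mathbf G_m,q\sqrt m)/m}\;\|\mathbf h\|_2 . \tag{5}
$$
It remains to bound $f(\mathbf h)$ from below.

*Mean.* We have $\mathbb E|d_l|^2=\sum_k\gamma_k^2=(2m^2+1)/(3m)$. Thus, the real or the imaginary part of $d_l$ has variance at least $m/3$. The third absolute moments of its summands total at most $2m\mu$. By Berry–Esseen, uniformly in $l$,
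$$
\mathbb P\big(|d_l|\ge(q+1)\sqrt m\big)\ge2p-\mathcal O(m^{-1/2}).
$$
Hence, $\mathbb Ef(\mathbf h)\ge p\sqrt m$ for large $m$.

*Variance.* View $\mathbb C^{2m-1}$ as a real Euclidean space, and let $\boldsymbol\xi$ be a subgradient of $f$ at $\mathbf h$. Then $\|\boldsymbol\xi\|_2\le1$ and $f(\mathbf h)-f(\mathbf h^{(k)})\le|\xi_k||h_k-h_k'|$. By Efron–Stein and Jensen's inequality,
$$
\operatorname{Var}f(\mathbf h)\le\mathbb E\max_k|h_k-h_k'|^2\le\Big(\sum_k\mathbb E|h_k-h_k'|^3\Big)^{2/3}\le(16\mu m)^{2/3}.
$$

Chebyshev's inequality now gives $\mathbb P\big(f(\mathbf h)<p\sqrt m/2\big)=\mathcal O(m^{-1/3})$, which is summable over powers of two. By Borel–Cantelli and the strong law, almost surely $f(\mathbf h)\ge p\sqrt m/2$ and $\|\mathbf h\|_2^2\le3m$ for all large such $m$. Substituting into (5) proves the lemma. ∎

*Proof of Theorem 2.* Work on the event of probability one on which Lemma 2 holds and Lemma 3 holds for every positive integer $q$. Given $\epsilon>0$, take $q=\lceil12\epsilon\rceil$ and the corresponding $p$. For large $n$, let $m$ be the power of two with $2m\le n<4m$. Then $\mathbf G_m$ is a submatrix of $\mathbf H_n$, and
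$$
\frac{\epsilon}{\sqrt{\ln n}}\,\|\mathbf H_n\|\le6\epsilon\sqrt n\le q\sqrt m .
$$
Therefore,
$$
\operatorname{rank}_{\epsilon/\sqrt{\ln n}}(\mathbf H_n)\ge N(\mathbf G_m,q\sqrt m)\ge\frac{p^2m}{12}\ge\frac{p^2n}{48}. \qquad ∎
$$
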